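# Limits of Reward Shaping in Public Health: Adherence Floors for Risk-Aware Restless Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Health workers who can call only a few patients each day still want to leave nobody behind. Mate, Perrault and Tambe pursue this goal by maximizing a suitably shaped, non-decreasing reward of each patient's belief state. We determine how far this approach can go. Suppose that $k$ calls a day suffice to give every patient long-run adherence $\theta$. The planner receives $\kappa k$ calls and may tune one shared reward to the cohort. Assuming exact observations, the average reward criterion, and asymptotically optimal planning on many copies of the cohort, we prove the following. (1) A positive adherence floor can be guaranteed if and only if $\kappa>1/\theta$. (2) As $\kappa\to\infty$, the best guaranteed floor tends to exactly $\theta^2$ for concave rewards. For arbitrary non-decreasing rewards it tends to the root $g<\theta$ of $g\ln\frac{1-g}{\theta-g}=\theta$. (3) Convex rewards and the exponential rewards proposed for fairness guarantee no positive floor for any $\kappa$. For strictly increasing rewards, the negative results also hold for the Whittle index policy, with any number of copies.

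## KEYWORDS

Restless Multi-Armed Bandits; Whittle Index; Reward Shaping; Max-Min Fairness; Lower Bounds

## 1 INTRODUCTION

Treatment programs for diseases such as tuberculosis rely on community health workers to keep patients on their medication. A call reveals whether a patient is adhering and makes future adherence more likely. Calls are scarce, and a schedule that maximizes average adherence may abandon the patients who are most expensive to help.

Mate, Perrault and Tambe [15] offer an attractive remedy. They keep the restless bandit planner and change only its reward: a patient who adheres with probability $b$ contributes $\rho(b)$, for a non-decreasing $\rho$ of the planner's choice. In their experiments, the concave reward $-e^{\lambda(1-b)}$ reduces the number of patients below 5% adherence. The convex reward $e^{\lambda b}$ increases the number above 90%.

Their theorems concern the optimization of $\rho$. The outcomes that motivate $\rho$ concern each patient's actual adherence over time. We ask how well the first can control the second. If some schedule gives every patient adherence $\theta$, what floor can the best choice of $\rho$ guarantee?

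Two effects work against each other. A reward that keeps rising above $\theta$ spends calls on patients who do not need them. A reward that is flat above $\theta$ loses more from bad news than it gains from good news. Since every call brings news, the planner then avoids calls that would have helped.

We make three contributions. (1) We construct cohorts with two patient types that defeat all rewards in a class at once. In one example, everybody can be kept at 90% long-run adherence, yet the Whittle index policy leaves a patient below 4% for every strictly increasing reward. (2) We show that multiplying the budget by a constant cannot remove the loss. The guaranteed floor is at most $g(\theta)<\theta$ in general, at most $\theta^2$ for concave rewards, and zero for both reward families of [15]. (3) For asymptotically optimal planning, we prove guarantees that match these limits as the budget factor grows, and we locate the exact factor at which a positive floor becomes possible. A step reward approaches the best limit, and no concave reward does. All results concern long-run averages with exact observations.

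## 2 BACKGROUND

### 2.1 Collapsing Bandits

We use the model of [14, 15]. Patients evolve independently, and each has a hidden state, 1 (adherent) or 0. From state $s$, the next state is 1 with probability $a_s$ after a call and $p_s$ otherwise. All four numbers lie in $(0,1)$ and satisfy the usual constraints

$$p_0<p_1,\qquad a_0<a_1,\qquad p_0<a_0,\qquad p_1<a_1. \tag{1}$$

Write $\gamma=1-p_1+p_0$ and $d_s=a_s-p_s$. The *baseline* $\pi=p_0/\gamma$ is the patient's long-run adherence without calls. Note that $1-p_1=\gamma(1-\pi)$.

A call reveals the current state $s$, so the next belief is $a_s$. Without a call, belief $b$ becomes

$$\tau(b)=bp_1+(1-b)p_0=\pi+(1-\gamma)(b-\pi).$$

Patients start at belief $a_1$. The set $\mathcal B$ of possible beliefs consists of the *upper chain* $b_j=\tau^{j-1}(a_1)$ and the *lower chain* $\tau^{j-1}(a_0)$, for $j\ge1$.

### 2.2 The Whittle Index

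Whittle's method [18] treats each patient separately and charges a price $m$ per call. This is equivalent to a subsidy $m$ for resting. The optimal average net reward $\ell=\ell(m)$ and the relative value function $h$ satisfy

$$\ell+h(b)=\rho(b)+\max\{h(\tau(b)),\;-m+bh(a_1)+(1-b)h(a_0)\}. \tag{2}$$

For each $m$ we fix a solution obtained as a limit of discounted problems (Lemma 2). The advantage of calling and the Whittle index are

$$A(b,m)=-m+bh(a_1)+(1-b)h(a_0)-h(\tau(b)),\qquad W(b)=\inf\{m:A(b,m)\le0\}.$$

The *index policy* spends each day's budget on the largest indices, breaking ties arbitrarily. None of our arguments assumes indexability.

### 2.3 Related Work

Collapsing Bandits were introduced in [14], and [15] added shaped rewards. Later structural results cover reset-type adherence models [16] and utilities of cumulative reward [2]. Asymptotic optimality of the index policy requires more than indexability [6, 17], and other policies achieve it under weaker conditions [7]. These works study how to optimize a given objective.

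The closest work on fairness is by Herlihy et al. [8]. They point out that the approach of [15] redistributes calls without giving patient-level guarantees, and they impose a minimum calling probability instead. Li and Varakantham [13] also constrain the allocation of calls. Killian et al. [11] optimize max-min outcomes directly by dividing the budget among groups. To our knowledge, no earlier work bounds what the best shaped belief reward can guarantee. The question also bears on methods that search for bandit rewards automatically [3]. Abel et al. [1] give qualitative limits on the expressiveness of Markov rewards in general MDPs.

Several of our ideas have precedents. Kőszegi [12] shows that utility over beliefs can make a patient avoid useful medical visits. Exploiting a threshold payoff by withholding or delaying information is familiar from Bayesian persuasion [5, 10]. Comparing against an optimum with a smaller budget is resource augmentation [9]. Lemmas 2 and 3 are standard vanishing-discount and Lagrangian arguments [4, 7, 18], which we include because our rewards may be discontinuous.

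## 3 PROBLEM FORMULATION

Policies may be randomized and depend on the history. An *outcome* of a policy is a limit of its expected time averages along some sequence of horizons. We pass to a further subsequence whenever another average is needed. For each patient, an outcome gives the adherence $x$ (the fraction of days in state 1), the average reward $r$, and the call rate $f$. We write $f=f^0+f^1$ according to the state that a call finds.

Fix $\theta\in(0,1)$ and $\kappa\ge1$.

**Definition 1 (Feasibility).** A cohort of $N$ patients is *$(\theta,k)$-feasible*, for an integer $k\ge1$, if some policy making at most $k$ calls a day has an outcome with $x\ge\theta$ for every patient.

The planner's budget is $K=\kappa k$. As in the notion of optimality used in [15, 17], we take $n$ copies of the cohort and allow at most $\lfloor nK\rfloor$ calls each day. Let $\mathrm{OPT}_n$ be the supremum of the total reward over outcomes. A sequence of outcomes is *asymptotically optimal* if its total reward is $\mathrm{OPT}_n-o(n)$. The reward $\rho$ stays fixed as $n$ grows.

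**Definition 2 (Guaranteed Floor).** A reward *secures* $\phi$ on a cohort if, in every asymptotically optimal sequence, only $o(n)$ patients have $x<\phi$. For a class of rewards, $\Phi(\theta,\kappa)$ is the supremum of those $\phi$ such that, for every $k$ and every $(\theta,k)$-feasible cohort, some reward in the class secures $\phi$.

The reward may thus depend on the whole cohort, but all patients share it. We consider three classes of non-decreasing functions $\rho:[0,1]\to\mathbb R$:

- $\Phi_{\rm mon}$ allows all of them.
- $\Phi_{\rm ccv}$ allows the concave ones.
- $\Phi_{\rm exp}$ allows the convex ones and the functions $-e^{\lambda(1-b)}$ with $\lambda>0$. This covers every reward used in the experiments of [14, 15].

Finally, let $g(\theta)$ be the unique $g\in(0,\theta)$ with

$$g\,\ln\frac{1-g}{\theta-g}=\theta. \tag{3}$$

The left side increases strictly from $0$ to $\infty$, so $g(\theta)$ is well defined and continuous. At $g=\theta^2$ the left side is $\theta^2\ln(1+1/\theta)<\theta$. Hence $\theta^2<g(\theta)<\theta$.

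## 4 LIMITS OF REWARD SHAPING

Our examples do more than violate Definition 2.

**Definition 3 (Defeat).** A cohort *defeats* $\rho$ at level $\phi$ if $\rho$ does not secure $\phi$ and, in case $\rho$ is strictly increasing, both of the following hold:

1. Every asymptotically optimal sequence leaves at least $n-o(n)$ patients below $\phi$.
2. For every $n\ge1$, the index policy leaves at least $n$ patients below $\phi$.

### 4.1 Fragile Patients and Decoys

Each example contains one *fragile patient*. Given a baseline $\pi\in(0,\theta)$, put $\mu=\pi(1-\theta)/\theta$ and

$$p_0=\gamma\pi,\qquad p_1=1-\gamma(1-\pi),\qquad a_0=\gamma\pi+\gamma^3,\qquad a_1=1-\gamma\mu. \tag{4}$$

We have $\pi+\mu=\pi/\theta<1$. We always take $\gamma$ small enough that (1) holds, $a_0<\pi$ and $a_1\ge1/2$. Daily calls give her adherence

$$\frac{\pi+\gamma^2}{\pi+\gamma^2+\mu}>\theta.$$

Calls help her by preventing lapses, so occasional calls do little. All other patients are identical *decoys*, whose role is to keep the price of a call high.

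In Theorems 1–4, $\varepsilon>0$ is arbitrary and the budget is $\kappa k$. Full proofs are in Appendix B.

**Theorem 1 (Small Budgets).** *If $\kappa\le1/\theta$, then for some $k$ there is a $(\theta,k)$-feasible cohort that defeats every non-decreasing reward at level $\varepsilon$.*

*Proof Sketch.* The decoys forget a call almost immediately. They need calls on slightly less than a fraction $\theta$ of days, but can profitably absorb one every day. Each such call outranks a call to a fragile patient who was seen adherent yesterday. Without those calls, her adherence is at most about $3\pi$. □

### 4.2 Arbitrary Budget Factors

From now on the decoys have baseline $\theta$ and need no calls at all. They retain the effect of a call for a long time, so any increase of $\rho$ above $\theta$ makes them attractive.

**Theorem 2 (Monotone Rewards).** *For every $\kappa$, some $(\theta,1)$-feasible cohort defeats every non-decreasing reward at level $g(\theta)+\varepsilon$.*

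*Proof Sketch.* The decoys make the planner treat $\rho$ as flat above $\theta$. Calling an adherent fragile patient daily reveals a lapse at rate $\gamma\mu$. The planner can instead wait until the belief falls to $\theta$ before calling. More lapses then occur, but some end unnoticed, and lapses are *revealed* at a rate close to $\gamma(1-\theta)/\ln\frac{1-\pi}{\theta-\pi}$. This is the smaller rate exactly when $\pi>g(\theta)$. In that case the planner waits, and the patient stays near her baseline. □

**Theorem 3 (Concave Rewards).** *For every $\kappa$, some $(\theta,1)$-feasible cohort defeats every concave non-decreasing reward at level $\theta^2+\varepsilon$.*

*Proof Sketch.* Daily calls earn roughly $\theta\rho(1)+(1-\theta)\rho(0)$. If $\rho(1)=\rho(\theta)$, concavity bounds this by $\rho(\theta^2)$. Never calling earns $\rho(\pi)$, which is better when $\pi>\theta^2$. An upper bound on the value function extends this comparison to all policies. □

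### 4.3 Application to Exponential Rewards

**Theorem 4 (Convex and Exponential Rewards).** *For every $\kappa$, some $(\theta,1)$-feasible cohort defeats, at level $\varepsilon$, every convex non-decreasing reward and every reward $-e^{\lambda(1-b)}$ with $\lambda>0$.*

*Proof Sketch.* A convex reward, or an exponential with bounded $\lambda$, has a fixed share of its increase above $\theta$. Sufficiently slow decoys then take the budget. For large $\lambda$, the aversion to bad news in Theorem 3 arises even at a very small baseline. □

## 5 MATCHING GUARANTEES

For $0<c<\theta$, define the *hinge* $\rho(b)=\min\{b/c,1\}$ and the *step* $\rho(b)=\mathbb 1\{b\ge c\}$. In the next two theorems $c$ depends only on $\theta$ and $\kappa$. Full proofs are in Appendix C.

**Theorem 5 (Budget Threshold).** *If $\kappa>1/\theta$, there is $c>0$ such that the hinge secures $c\theta/3$ on every $(\theta,k)$-feasible cohort.*

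*Proof Sketch.* Fix $\theta_0\in(1/\kappa,\theta)$. A patient who needs a call rate of at least $\theta_0$ can consume at most $1/\theta_0$ times her need. For small $c$, every other patient is served almost perfectly with a small fraction of her need. The price of a call therefore stays below the value of calling any patient daily. □

**Theorem 6 (Large Budgets).** *Suppose $c=\theta-2/\sqrt\kappa>0$. On every $(\theta,k)$-feasible cohort, the hinge secures $c^2$ and the step secures $g(c)$.*

*Proof Sketch.* The price of a call is below $\theta-c$, so almost every patient earns reward at least $c$. For the hinge, this gives adherence $c^2$. For the step, the main case is that of a patient whose belief exceeds $c$ only while decaying from an observation of adherence. Averaging along that decay yields equation (3). □

Together, Theorems 1–6 give our main result.

**Corollary 1.** *Let $\theta\in(0,1)$ and $\kappa\ge1$.*

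1. *Each of $\Phi_{\rm mon}(\theta,\kappa)$ and $\Phi_{\rm ccv}(\theta,\kappa)$ is positive if and only if $\kappa>1/\theta$.*
2. *$\Phi_{\rm exp}(\theta,\kappa)=0$.*
3. *The following upper bounds always hold, and the lower bounds hold when $\kappa>4/\theta^2$:*

$$g\Big(\theta-\frac2{\sqrt\kappa}\Big)\le\Phi_{\rm mon}(\theta,\kappa)\le g(\theta),\qquad \Big(\theta-\frac2{\sqrt\kappa}\Big)^2\le\Phi_{\rm ccv}(\theta,\kappa)\le\theta^2.$$

**Remark 1.** Equation (3) gives $g(\theta)\sim\theta/\ln(1/\theta)$ as $\theta\to0$, and $1-g(\theta)\sim\frac e{e-1}(1-\theta)$ as $\theta\to1$. At high targets and large $\kappa$, shaping therefore multiplies worst-case non-adherence by $e/(e-1)$. Concave shaping doubles it.

## 6 NUMERICAL ILLUSTRATION

The table shows the best guaranteed floors as $\kappa\to\infty$.

| Feasible floor $\theta$ | 10% | 20% | 50% | 90% |
|---|---|---|---|---|
| Non-decreasing rewards | 3.7% | 9.3% | 34.6% | 84.7% |
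| Concave rewards | 1% | 4% | 25% | 81% |
| Convex or exponential rewards | 0 | 0 | 0 | 0 |

For a concrete instance of Theorem 1, take $\theta=0.9$, $K=k=20$ and the following 22 patients. The fragile patient has $\pi=0.01$ and $\gamma=0.05$.

| | $p_0$ | $p_1$ | $a_0$ | $a_1$ |
|---|---|---|---|---|
| 1 fragile patient | 0.0005 | 0.9505 | 0.000625 | $1-1/18000$ |
| 21 decoys | 0.005 | 0.01 | 0.99995 | 0.99999 |

Calling her daily and rotating the other 19 calls keeps everyone above 90%. Because there are more than $K$ decoys, the proof of Theorem 1 applies. For every strictly increasing reward, the index policy gives her long-run adherence at most $3(\pi+\gamma^2)=3.75\%$.

Adding patients with baseline at least $\theta$ affects none of the negative results. They therefore also hold when $k\ll N$.

## 7 DISCUSSION AND CONCLUSION

A shared belief reward cannot enforce a feasible adherence floor on all cohorts, even with a much larger budget. Concavity, the natural way to express concern for the worst off, lowers the best limiting guarantee because it penalizes learning about patients. This supports the use of explicit patient-level constraints or objectives [8, 11, 13] when a floor is required.

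The results have a definite scope. They are worst-case statements about long-run averages, so they do not contradict the 180-day experiments of [15]. In our examples the harmed patients are a small minority. The statements about the index policy concern the exact index. The fast algorithm of [15] is not guaranteed to compute that index for a fragile patient, whose lower chain increases. Theorems 5 and 6 apply to the index policy only when it is asymptotically optimal. The exact floors at finite $\kappa>1/\theta$ remain open.

## REFERENCES

[1] D. Abel, W. Dabney, A. Harutyunyan, M. Ho, M. Littman, D. Precup, and S. Singh. 2021. On the Expressivity of Markov Reward. In *NeurIPS*.

[2] N. Akbarzadeh et al. 2024. Risk-Aware Decision Making in Restless Bandits: Theory and Algorithms for Planning and Learning. arXiv:2410.23029.

[3] N. Behari et al. 2024. A Decision-Language Model (DLM) for Dynamic Restless Multi-Armed Bandit Tasks in Public Health. In *NeurIPS*.

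[4] D. P. Bertsekas. 2012. *Dynamic Programming and Optimal Control, Vol. II* (4th ed.). Athena Scientific.

[5] J. C. Ely. 2017. Beeps. *American Economic Review* 107, 1, 31–53.

[6] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. 2022. Indexability is Not Enough for Whittle: Improved, Near-Optimal Algorithms for Restless Bandits. arXiv:2211.00112.

[7] D. Goldsztajn and K. Avrachenkov. 2024. Asymptotically Optimal Policies for Weakly Coupled Markov Decision Processes. arXiv:2406.04751.

[8] C. Herlihy, A. Prins, A. Srinivasan, and J. P. Dickerson. 2023. Planning to Fairly Allocate: Probabilistic Fairness in the Restless Bandit Setting. In *KDD*.

[9] B. Kalyanasundaram and K. Pruhs. 2000. Speed is as powerful as clairvoyance. *J. ACM* 47, 4, 617–643.

[10] E. Kamenica and M. Gentzkow. 2011. Bayesian Persuasion. *American Economic Review* 101, 6, 2590–2615.

[11] J. A. Killian, M. Jain, Y. Jia, J. Amar, E. Huang, and M. Tambe. 2023. Equitable Restless Multi-Armed Bandits: A General Framework Inspired By Digital Health. arXiv:2308.09726.

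[12] B. Kőszegi. 2003. Health anxiety and patient behavior. *Journal of Health Economics* 22, 1073–1084.

[13] D. Li and P. Varakantham. 2022. Efficient Resource Allocation with Fairness Constraints in Restless Multi-Armed Bandits. arXiv:2206.03883.

[14] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe. 2020. Collapsing Bandits and Their Application to Public Health Interventions. In *NeurIPS*.

[15] A. Mate, A. Perrault, and M. Tambe. 2021. Risk-Aware Interventions in Public Health: Planning with Restless Multi-Armed Bandits. In *AAMAS*.

[16] J. Niño-Mora and Á. Pellitero García. 2026. A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws. arXiv:2601.06976.

[17] R. R. Weber and G. Weiss. 1990. On an index policy for restless bandits. *J. Appl. Probab.* 27, 3, 637–648.

[18] P. Whittle. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 287–298.

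# SUPPLEMENTARY MATERIAL

## A PRELIMINARY LEMMAS

Throughout, $\rho$ is non-decreasing on $[0,1]$ and hence bounded.

**Lemma 1.** *In every outcome, each patient satisfies*

$$\gamma(x-\pi)=d_0f^0+d_1f^1. \tag{5}$$

*Consequently $\pi\le x\le\bar x<a_1$, where $\bar x=a_0/(a_0+1-a_1)$ is her adherence under daily calls.*

*Proof.* Averaging the probability of adherence on the next day gives $x=p_0(1-x)+p_1x+d_0f^0+d_1f^1$, which is (5). Since $f^0\le1-x$ and $f^1\le x$, we get $x\le a_0(1-x)+a_1x$, that is, $x\le\bar x$. Finally, $\bar x=a_0(1-\bar x)+a_1\bar x<a_1$. □

For $\beta\in(0,1)$, let $V_\beta$ be the bounded solution on $\mathcal B$ of

$$V_\beta(b)=\rho(b)+\beta\max\{V_\beta(\tau(b)),\,-m+bV_\beta(a_1)+(1-b)V_\beta(a_0)\}. \tag{6}$$

**Lemma 2.** *For every real $m$, along some sequence $\beta\to1$, we have $(1-\beta)V_\beta(a_1)\to\ell$ and $V_\beta-V_\beta(a_1)\to h$ pointwise. Any such limit solves (2), $h$ is bounded, and both $h$ and $h-\rho$ are non-decreasing.*

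*Proof.* Value iteration preserves monotonicity. Thus $V_\beta$ is non-decreasing, and by (6) so is $V_\beta-\rho$. Put $C=\sup|\rho|+|m|$, so that $|(1-\beta)V_\beta|\le C$. Let $H_\beta=V_\beta(a_1)-V_\beta(a_0)$. Since $a_1=\max\mathcal B$, the calling branch of (6) gives

$$0\le V_\beta(a_1)-V_\beta(b)\le2C+(1-b)H_\beta.$$

Taking $b=a_0$ yields $H_\beta\le2C/a_0$. These bounds are uniform in $\beta$ and $\mathcal B$ is countable, so a diagonal subsequence converges. Passing to the limit in (6) gives (2). □

We have $h(a_1)=0$. Write $H=-h(a_0)$, so that $H\ge\rho(a_1)-\rho(a_0)\ge0$ and the calling branch of (2) equals $-m-(1-b)H$. Monotonicity also gives

$$A(b,m)\ge\rho(a_0)-\rho(\tau(b))-m\qquad\text{whenever }\tau(b)\le a_0. \tag{7}$$

At price $m$, define the *regret* of resting as $\max\{A,0\}$ and that of calling as $\max\{-A,0\}$. Summing (2) over time, the terms in $h$ telescope in expectation. Hence a patient's average regret $\psi$ in any outcome satisfies

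$$r-mf=\ell(m)-\psi,\qquad\psi\ge0. \tag{8}$$

The *greedy policy* at price $m$ calls exactly when $A(b,m)\ge0$, and has $\psi=0$. If it calls on both chains, the belief follows a finite irreducible Markov chain. Otherwise it makes finitely many calls in expectation, after which the daily reward converges monotonically. In both cases its rates $r(m)$ and $f(m)$ exist, and it makes at most $f(m)T+O(1)$ calls in expectation in any $T$ consecutive days.

For one copy of the cohort, define

$$\Lambda(m)=mK+\sum_{i=1}^N\ell_i(m),\qquad F(m)=\sum_{i=1}^Nf_i(m).$$

**Lemma 3.** *The function $\Lambda$ has a minimizer $m^*$ on $[0,\infty)$, and*

$$(m^*-m)(K-F(m))\le0\qquad\text{for all }m\ge0. \tag{9}$$

*In every asymptotically optimal sequence, the total regret of all patients at price $m^*$ is $o(n)$.*

*Proof.* Applying (8) at price $m'$ to the greedy policies for $m$ gives

$$\Lambda(m')\ge\Lambda(m)+(m'-m)(K-F(m)).$$

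So $\Lambda$ is convex on $\mathbb R$. Never calling shows that $\Lambda(m)\ge mK+N\rho(0)$, so $m^*$ exists. Setting $m'=m^*$ proves (9).

By (8), the total reward of any outcome is at most $n\Lambda(m^*)$ minus its total regret. It remains to prove that $\mathrm{OPT}_n\ge n\Lambda(m^*)-o(n)$.

*Meeting the budget on average.* Fix a small $\delta>0$. By (9), $F(m^*+\delta)\le K$, and if $m^*>0$ then $F(m^*-\delta)\ge K$. If $m^*>0$, assign the copies of the cohort the greedy policies at these two prices, in proportions that give mean call rate $K$. If $m^*=0$, use price $\delta$ for all copies. A copy assigned price $m$ earns

$$\Lambda(m)+m(F(m)-K)\ge\Lambda(m^*)+m^*(F(m)-K)-\delta(N+K).$$

The mean reward is thus at least $\Lambda(m^*)-O(\delta)$. Now leave a fraction $\delta$ of each group uncalled. This costs a further $O(\delta)$ and lowers the mean call rate to at most $(1-\delta)K$. Rounding the proportions affects only $O(1)$ copies.

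*Meeting the budget every day.* Divide time into epochs of $T^2$ days. In each epoch, every participating patient first rests for an independent, uniformly random number of days in $\{0,\dots,T-1\}$. She is then called until found adherent, and afterwards follows her assigned policy.

After $w$ days of rest her belief is within $(1-\gamma)^w$ of $\pi$. Her first observation can therefore be coupled to a Bernoulli$(\pi)$ variable independent of the wait, with failure probability at most $1/(\gamma T)$. Up to this error, her calls form a fixed process shifted by a uniform delay. Her probability of a call on any given day is thus at most $f(m)+O(1/T)$. Her expected average reward in the epoch tends to $r(m)$ as $T\to\infty$. Both estimates are uniform in her belief at the start of the epoch.

Fix $T$ so large that, for large $n$, the expected demand on each day is at most $(1-\delta/2)nK$ and the loss per copy is at most $\delta$. Given the initial beliefs, patients are independent within an epoch. By Chebyshev's inequality and a union bound, demand exceeds the budget on some day of the epoch with probability $O(1/n)$. If it does, make no further calls in that epoch. This policy respects the budget and earns at least $n(\Lambda(m^*)-O(\delta))-O(1)$. Since $\delta$ is arbitrary, the claim follows. □

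## B PROOFS OF THEOREMS 1–4

We first identify three sets of beliefs at which a fragile patient must receive calls.

**Lemma 4.** *Let $y$ be the rate at which a fragile patient is called at beliefs in a set $S$. In every outcome:*

- *(a) If $S=\{b_1\}$, then $x\le3(\pi+\gamma^2)+2y$.*
- *(b) If $S=\{b_1,\dots,b_J\}$, then $x\le\pi+\gamma^2+1/J+y$.*
- *(c) If $S$ is the lower chain, then $x\le\pi+\gamma^2+2y/(1-a_1)$.*

*Proof.* Since $d_0=\gamma^3$ and $d_1<\gamma$, equation (5) gives $x\le\pi+\gamma^2+f^1$. We bound $f^1$ in each case.

(a) Belief $b_1=a_1$ occurs at rate $f^1$. Adherent days with a call have rate $f^1$, and adherent days at $b_1$ without a call have rate $a_1(f^1-y)$. Hence $x\ge\frac32f^1-y$, so $f^1\le\frac23(x+y)$. Substituting proves (a).

(b) A call that finds state 1 is followed either by a call in $S$ or by $J$ days without a call. Hence $f^1\le y+1/J$.

(c) The two chains lie on opposite sides of $\pi$. Moves from the upper chain to the lower have the same rate as moves back, which is at most $y$. Each call on the upper chain causes such a move with probability at least $1-a_1$. Hence $f\le y+y/(1-a_1)$. □

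The next two lemmas give conditions under which these calls are strictly suboptimal. Write $q_j=1-b_j$.

**Lemma 5.** *Suppose $\rho(a_1)>\rho(a_0)$, $u>J$, and $q_u/u<q_j/j$ for all $j\le J$. Then there is $\xi>0$ such that $A(b_j,m)<0$ for all $j\le J$ and all $m\ge J(\rho(a_1)-\rho(b_u))-\xi$.*

*Proof.* Put $\eta=\rho(a_1)-\rho(b_u)$, and define $\xi>0$ by

$$2\xi=(\rho(a_1)-\rho(a_0))\min_{j\le J}\Big(\frac{q_j}j-\frac{q_u}u\Big).$$

Let

$$G_j=\frac1j\Big(\sum_{i=1}^j\rho(b_i)-m-q_jH\Big).$$

Iterate (2) from $h(b_1)=0$, resting at $b_1,\dots,b_{j-1}$ and calling at $b_j$. This gives $\ell\ge G_j$, with equality if $j$ is the first index with $A(b_j,m)\ge0$.

The numbers $\rho(b_1),\dots,\rho(b_u)$ lie in an interval of length $\eta$. Their mean is therefore at least the mean of the first $j$ of them, minus $(1-j/u)\eta$. For $j\le J$ and $m\ge J\eta-\xi$,

$$G_u-G_j\ge\Big(1-\frac ju\Big)\Big(\frac mj-\eta\Big)+\Big(\frac{q_j}j-\frac{q_u}u\Big)H\ge-\xi+2\xi>0.$$

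Thus $\ell>G_j$, and no $j\le J$ can be that first index. □

**Lemma 6.** *Fix $0<w<\mu$. Consider a fragile patient with $\gamma$ so small that*

$$\zeta:=\mu-w-\gamma\mu-\gamma/\pi>0\qquad\text{and}\qquad p_1-\gamma^2/\pi\ge\pi.$$

*Let $\rho$ be concave with a supergradient $\sigma>0$ at $\pi$, and suppose $\rho(a_1)\le\rho(\pi)+\sigma w+\eta$ with $\eta\ge0$. Put $\xi=a_0\sigma\zeta/2$. Then $A(b,m)\le-\xi$ on the lower chain for all $m\ge\eta-\xi$.*

*Proof.* Normalize $\rho(\pi)=0$. Let $\bar\rho$ equal $\rho$ on $[0,\pi]$ and $\sigma(b-\pi)$ on $[\pi,1]$. Then $\bar\rho$ is concave and $\bar\rho\ge\rho$. For $\beta<1$, define

$$U(b)=\sum_{t\ge0}\beta^t\bar\rho(\tau^t(b)).$$

This function is concave and satisfies $U(b)=\bar\rho(b)+\beta U(\tau(b))$. On $[\pi,1]$ it is affine, with slope at most $\sigma/\gamma$.

Let $\tilde U$ agree with $U$ on $\mathcal B$, except that $\tilde U(a_1)=U(a_1)-\Delta$, where

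$$\Delta=\bar\rho(a_1)-\rho(a_1)\ge\sigma(1-\gamma\mu-\pi-w)-\eta.$$

Fix $b\in\mathcal B$, so that $b\ge a_0>\gamma\pi$. Put $a^*=p_1-(1-b)\gamma^3/b$. Then $ba^*+(1-b)a_0=\tau(b)$ and $a^*\ge p_1-\gamma^2/\pi\ge\pi$. Concavity and the slope bound give

$$bU(a^*)+(1-b)U(a_0)\le U(\tau(b)),\qquad U(a_1)-U(a^*)\le\sigma(1-\pi-\mu+\gamma/\pi).$$

Combining the last three inequalities, for $m\ge\eta-\xi$ we obtain

$$-m+b\tilde U(a_1)+(1-b)\tilde U(a_0)-U(\tau(b))\le-m+b(\eta-\sigma\zeta)\le-m+\eta-2\xi\le-\xi. \tag{10}$$

Since $\tau(b)\ne a_1$, the operator on the right of (6) maps $\tilde U$ to $\rho(b)+\beta U(\tau(b))$. This is at most $\tilde U(b)$, with equality at $a_1$. Iterating the operator gives $V_\beta\le\tilde U$.

On the lower chain, never calling earns $U$, so $V_\beta\ge U$ there. For $b$ on that chain, (10) therefore implies

$$-m+bV_\beta(a_1)+(1-b)V_\beta(a_0)-V_\beta(\tau(b))\le-\xi.$$

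Let $\beta\to1$ along the sequence that defines $h$. □

We say that a cohort *imposes the price* $m_0$ on $\rho$ if two conditions hold. First, $m^*\ge m_0$. Second, for every $n$, the index policy makes no call at an index below $m_0$ after some fixed day.

**Lemma 7.** *Fix $\theta<z<v<1$, an integer $L\ge1$ and a budget $K$. There is a finite set of identical decoys with baseline $\theta$ such that any cohort containing them imposes the price $m_0=L(\rho(v)-\rho(z))$ on every $\rho$.*

*Proof.* All symbols in this proof refer to a decoy. Take $\pi=\theta$, $a_0=p_1$ and $a_1=(1+p_1)/2$, with $\gamma$ so small that $\tau^{L-1}(a_0)\ge v$. Constraints (1) hold. All her beliefs exceed $\theta$, so $\tau$ decreases them. Choose $D$ with $\tau^D(a_1)\le z$, and take more than $K(D+1)$ decoys.

We claim that $A(b,m)>0$ whenever $b\le z$ and $m<m_0$. Calling every $L$ days keeps the belief at least $v$, so (8) gives $\ell\ge\rho(v)-m/L>\rho(z)$. Let $t\ge1$ be the first integer with $A(\tau^t(b),m)\ge0$. It exists, since otherwise (2) would make $h$ grow by at least $\ell-\rho(z)$ at each step along the chain, and $h$ is bounded. Then

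$$h(\tau(b))=\sum_{i=1}^t\big(\rho(\tau^i(b))-\ell\big)-m-(1-\tau^t(b))H<-m-(1-b)H,$$

which proves the claim.

At any price $m<m_0$, the greedy policy thus calls each decoy at least once every $D+1$ days. So $F(m)>K$, and (9) gives $m^*\ge m_0$.

Under the index policy, at most $nKD$ decoys were called in the preceding $D$ days. After day $D$, more than $nK$ decoys therefore have belief at most $z$, and hence index at least $m_0$. □

**Lemma 8.** *Suppose a cohort contains a fragile patient and imposes the price $m_0$ on $\rho$. Let $S$ be a set from Lemma 4, and let $x_S$ be the corresponding bound at $y=0$. Suppose that either*

- *(i) $\rho(a_1)=\rho(\pi)$, or*
- *(ii) for some $\xi>0$, we have $\sup_{b\in S}A(b,m)<0$ for every $m\ge m_0-\xi$.*

*Then the cohort defeats $\rho$ at every level above $x_S$.*

*Proof.* In case (i), $\rho$ is not strictly increasing, and never calling the fragile patient earns her largest possible reward. In an asymptotically optimal sequence, replace each copy of her by a simulation, so that the other patients are treated as before, and never call the real copies. The sequence stays asymptotically optimal and leaves $n$ patients at adherence $\pi\le x_S$.

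In case (ii), every index in $S$ is below $m_0$, so the index policy has $y=0$ for every copy of her. At price $m^*\ge m_0$, each call in $S$ has regret at least a positive constant. By Lemma 3, the rates $y$ sum to $o(n)$ in any asymptotically optimal sequence. Lemma 4 now gives both parts of Definition 3. □

In the four proofs below, unprimed parameters refer to the fragile patient. By case (i) of Lemma 8, we may assume $\rho(a_1)>\rho(\pi)\ge\rho(a_0)$, and it suffices to verify (ii).

**Proof of Theorem 1.** Choose $\pi<\theta$ and $\gamma$ with $3(\pi+\gamma^2)<\varepsilon$. Give the decoys parameters

$$p_0'=\pi/2,\qquad p_1'=\pi,\qquad a_1\le a_0'<a_1'<1,$$

with $a_0'$ so close to 1 that $\theta a_0'+(1-\theta)\pi/2>\theta$. Choose $k$ and the number $N'$ of decoys so that $k/N'<\theta$, with $\alpha=(k-1)/N'$ close enough to $\theta$ that $\alpha a_0'+(1-\alpha)\pi/2\ge\theta$.

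Call the fragile patient daily and rotate the remaining calls among the decoys. A decoy then has adherence at least $\alpha a_0'+(1-\alpha)p_0'\ge\theta$, so the cohort is $(\theta,k)$-feasible.

Put $m_0=\rho(a_1)-\rho(\pi)$. By (7), a decoy's advantage is at least $m_0-m$ at every belief. Her index is therefore always at least $m_0$, and the greedy policy calls her daily when $m<m_0$. Since $K\le k/\theta<N'$, the cohort imposes the price $m_0$.

Apply Lemma 5 with $J=1$ and any integer $u>1/q_1$. As $\rho(a_1)-\rho(b_u)\le m_0$, condition (ii) holds for $S=\{b_1\}$. Here $x_S=3(\pi+\gamma^2)<\varepsilon$. □

The remaining cohorts consist of one fragile patient and the decoys of Lemma 7, with $K=\kappa$ and $v=a_1$. We always take $\gamma$ small enough that $a_1>z$ and $\gamma^2<\varepsilon/4$. Calling the fragile patient daily shows that these cohorts are $(\theta,1)$-feasible.

**Proof of Theorem 2.** Choose $g(\theta)<\pi<\min\{\theta,g(\theta)+\varepsilon/2\}$. By (3), $(1-\theta)/\ln\frac{1-\pi}{\theta-\pi}<\mu$. By continuity, there is $z\in(\theta,1)$ with

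$$\nu:=\frac{1-z}{\ln\frac{1-\pi}{z-\pi}}<\mu.$$

Fix an integer $J>4/\varepsilon$, and let $u$ be the last index with $b_u\ge z$. We have $b_j=\pi+(1-\gamma\mu-\pi)(1-\gamma)^{j-1}$. As $\gamma\to0$, it follows that $\gamma u\to\ln\frac{1-\pi}{z-\pi}$ and $q_u\to1-z$. Hence

$$\frac{q_u}{\gamma u}\to\nu,\qquad\text{while}\qquad\frac{q_j}{\gamma j}\to\frac{\mu+(j-1)(1-\pi)}j\ge\mu\quad(j\le J).$$

Fix $\gamma$ small enough for the hypotheses of Lemma 5. This choice does not depend on $\rho$.

With $L=J$, the decoys impose the price $J(\rho(a_1)-\rho(z))\ge J(\rho(a_1)-\rho(b_u))$. So (ii) holds for $S=\{b_1,\dots,b_J\}$, and $x_S=\pi+\gamma^2+1/J<g(\theta)+\varepsilon$. □

**Proof of Theorem 3.** Choose $\theta^2<\pi<\min\{\theta,\theta^2+\varepsilon/2\}$, and then $z$ with $\theta<z<\pi/\theta$. Since $\pi/\theta=\pi+\mu$, the number $w=z-\pi$ lies in $(0,\mu)$. Fix $\gamma$ as in Lemma 6, and take $L=1$.

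The decoys impose the price $\eta=\rho(a_1)-\rho(z)$. Any supergradient $\sigma$ of $\rho$ at $\pi$ is positive, because $\rho(a_1)>\rho(\pi)$. Moreover,

$$\rho(a_1)=\rho(z)+\eta\le\rho(\pi)+\sigma w+\eta.$$

Lemma 6 gives (ii) for the lower chain, and $x_S=\pi+\gamma^2<\theta^2+\varepsilon$. □

**Proof of Theorem 4.** Choose $\pi<\min\{\theta,\varepsilon/2\}$ and an integer $J>4/\varepsilon$. Put $z=(1+\theta)/2$ and $w=\mu/2$, and fix $\gamma$ as in Lemma 6. Take an integer $L\ge J/\delta$, where

$$\delta=e^{-1/w}\,\frac{a_1-z}{a_1-\pi}.$$

First let $\rho$ be convex, or let $\rho(b)=-e^{\lambda(1-b)}$ with $\lambda\le1/w$. Then

$$\rho(a_1)-\rho(z)\ge\delta(\rho(a_1)-\rho(\pi)).$$

For convex $\rho$ this follows by comparing chord slopes. For the exponential it follows because any two values of $\rho'$ on $[0,1]$ differ by a factor of at most $e^\lambda$. The imposed price is thus at least $J(\rho(a_1)-\rho(\pi))$. Any integer $u>J/q_1$ satisfies $q_u/u<q_1/J\le q_j/j$ for $j\le J$, and $b_u>\pi$. So Lemma 5 gives (ii) for $S=\{b_1,\dots,b_J\}$.

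Now let $\rho(b)=-e^{\lambda(1-b)}$ with $\lambda>1/w$, and put $\sigma=\rho'(\pi)$. Then

$$\rho(a_1)-\rho(\pi)<e^{\lambda(1-\pi)}=\sigma/\lambda<\sigma w.$$

The imposed price is nonnegative, so Lemma 6 with $\eta=0$ gives (ii) for the lower chain.

In both cases $x_S<\varepsilon$. □

## C PROOFS OF THEOREMS 5 AND 6

Fix an outcome that witnesses $(\theta,k)$-feasibility, and let $f^\circ$ be a patient's call rate in it. These rates sum to at most $k$. By Lemma 1, every patient has $a_1>\bar x\ge\theta$.

Let $\rho$ be the hinge or the step at some $c<\theta$. Both satisfy $0\le\rho\le1$ and $c\rho(b)\le b$. Since $x$ is also the average belief, every outcome has

$$x\ge cr. \tag{11}$$

The *rescue policy* calls a patient exactly when $\tau(b)<c$. Let $\hat f$ be its call rate. Under this policy a belief below $c$ can only follow a call, so the reward is at least $1-\hat f$. Under daily calls the belief equals $a_1$ on a fraction $\bar x\ge\theta$ of days. By (8), for $m\ge0$,

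$$\ell(m)\ge1-(1+m)\hat f\qquad\text{and}\qquad\ell(m)\ge\theta-m. \tag{12}$$

**Lemma 9.**

- *(a) Every patient has $\hat f\le2f^\circ/(\theta-c)$.*
- *(b) For $0<\theta_0<\theta$ and $\delta>0$, there is $c\in(0,\theta)$, depending only on $\theta,\theta_0,\delta$, such that every patient with $f^\circ<\theta_0$ has $\hat f\le\delta f^\circ$.*

*Proof.* If $\pi\ge c$, the rescue policy never calls. So assume $\pi<c$. From (5) and $\pi<c<\theta$,

$$\gamma(\theta-\pi)\le\max\{d_0,d_1\}f^\circ,\qquad\frac{\theta-\pi}{1-\pi}\ge\frac{\theta-c}{1-c}. \tag{13}$$

(a) If $d_1\ge d_0$, then (13) and $d_1<\gamma(1-\pi)$ give $f^\circ\ge\theta-c$. The claim follows from $\hat f\le1$.

Suppose $d_0>d_1$. On a day when the rescue policy calls,

$$1-c<1-\tau(b)\le\gamma(1-\pi)+(1-b).$$

Averaging gives $(1-c)\hat f\le\gamma(1-\pi)+\hat f^0$. By (5), $\hat f^0\le\gamma(1-\pi)/d_0$. Using $d_0<1$ and (13),

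$$(1-c)\hat f\le\frac{2\gamma(1-\pi)}{d_0}\le2f^\circ\,\frac{1-\pi}{\theta-\pi}\le2f^\circ\,\frac{1-c}{\theta-c}.$$

(b) Put $\theta_1=(\theta+\theta_0)/2$ and require $c\le\theta-\theta_1$. Then $f^\circ<\theta_0<\theta-c$, so the first case of (a) is excluded and $d_0>d_1$. By (13),

$$\gamma<\gamma/d_0\le f^\circ/\theta_1<\theta_0/\theta_1.$$

With $C=1/(1-\theta_0/\theta_1)$, it follows that $\tau(b)\ge(1-\gamma)b\ge e^{-C\gamma}b$.

Let $u_s$ be the number of days from a rescue call that finds state $s$ to the next call. Then $\hat f^su_s\le1$. Since $c>\tau^{u_1}(a_1)\ge\theta e^{-C\gamma u_1}$, we have

$$\hat f^1\le\frac{C\gamma}{\ln(\theta/c)}.$$

Fix $T>0$. If $\gamma u_0\ge T$, then $\hat f^0\le\gamma/T$. Otherwise, the call after an observation of 0 finds state 1 with probability at least $a_0e^{-CT}\ge d_0e^{-CT}$, so $\hat f^0\le e^{CT}\hat f^1/d_0$. In either case,

$$\hat f\le\frac{f^\circ}{\theta_1}\Big(\frac1T+\frac{C(1+e^{CT})}{\ln(\theta/c)}\Big).$$

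Choose $T$ large and then $c$ small. □

**Proof of Theorem 5.** Choose $\theta_0\in(1/\kappa,\theta)$. Put $m=\theta/2$ and $\delta=m/(1+m)$, and take $c$ from Lemma 9(b). By (12), each greedy policy satisfies

$$1-mf(m)\ge\ell(m)\ge1-(1+m)\hat f,$$

so $f(m)\le\hat f/\delta$. If $f^\circ<\theta_0$, this gives $f(m)\le f^\circ$. Otherwise $f(m)\le1\le f^\circ/\theta_0$.

Hence $F(m)\le k/\theta_0<K$, and (9) gives $m^*\le\theta/2$. By (8) and (12), a patient with regret $\psi$ at price $m^*$ has $r\ge\theta/2-\psi$. By Lemma 3, all but $o(n)$ patients have $\psi\le\theta/6$. For them, (11) gives $x\ge c\theta/3$. □

For the step we need a sharper bound than (11). For $0<\pi<c$, define

$$M(\pi)=\pi+\int_0^1(1-\pi)^{1-t}(c-\pi)^t\,dt=\pi+\frac{1-c}{\ln\frac{1-\pi}{c-\pi}}.$$

**Lemma 10.** *The function $M$ is non-increasing, and $M(g(c))=g(c)/c$. Under the step reward, a patient with $\pi<c$ and $a_0<c$ has $x\ge M(\pi)\,r$ in every outcome.*

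*Proof.* Put $\omega=(c-\pi)/(1-\pi)$. Then

$$M'(\pi)=1-\int_0^1\big((1-t)\omega^t+t\omega^{t-1}\big)\,dt\le0,$$

because the integrand is at least 1 by the weighted AM–GM inequality. Equation (3) gives $M(g(c))=g(c)+(1-c)g(c)/c=g(c)/c$.

Define a day's *posterior* to be the observed state if there is a call, and the belief otherwise. The expected posterior is the probability of adherence on that day, so the average posterior is $x$.

The lower chain stays below $c$. The days that earn reward therefore split into maximal runs with beliefs $b_1,\dots,b_j\ge c$. These runs have bounded length, since $\pi<c$. Shift every run except the initial one back by one day. The shifted runs are disjoint, and their posteriors are $b_0,b_1,\dots,b_{j-1}$, where $b_0:=1$.

Since $a_1>p_1=\tau(1)$, the first increment of the sequence $\ln(b_i-\pi)$ exceeds $\ln(1-\gamma)$. All later increments equal $\ln(1-\gamma)$. The sequence is thus concave and lies above its chord. As $b_j\ge c$,

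$$b_i-\pi\ge(1-\pi)^{1-i/j}(c-\pi)^{i/j}\qquad(0\le i\le j).$$

A left Riemann sum of a decreasing function is at least its integral, so $\sum_{i=0}^{j-1}b_i\ge jM(\pi)$. Summing over runs and averaging gives $x\ge M(\pi)r$. □

**Proof of Theorem 6.** Here $2/(\theta-c)=\sqrt\kappa>2$. By (12) and Lemma 9(a),

$$N\ge\Lambda(0)\ge\Lambda(m^*)\ge m^*\kappa k+N-(1+m^*)\sqrt\kappa\,k.$$

Therefore

$$m^*\le\frac1{\sqrt\kappa-1}<\frac2{\sqrt\kappa}=\theta-c.$$

By (8) and (12), a patient with regret $\psi$ at price $m^*$ has $r\ge\theta-m^*-\psi$. By Lemma 3, all but $o(n)$ patients thus have $r\ge c$. For the hinge, (11) gives them $x\ge c^2$.

For the step there are three cases.

*Case 1: $\pi\ge g(c)$.* Lemma 1 gives $x\ge g(c)$.

*Case 2: $\pi<g(c)$ and $a_0<c$.* If $r\ge c$, Lemma 10 gives $x\ge M(\pi)c\ge M(g(c))c=g(c)$.

*Case 3: $\pi<g(c)$ and $a_0\ge c$.* A day without reward can only follow a day of rest at a belief $b$ with $\tau(b)<c$. By (7), that rest has regret at least $1-m^*>0$. So $1-r\le\psi/(1-m^*)$, and (11) gives

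$$x\ge c\Big(1-\frac{\psi}{1-m^*}\Big).$$

Since $g(c)<c$, Lemma 3 shows that this is at least $g(c)$ for all but $o(n)$ such patients. □
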